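# Sparse transition matrix estimation for high-dimensional vector autoregressive models with an unknown clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional vector autoregression, observed at $n$ dates, whose transition matrix at date $i$ is $A(\theta_i)$. The map $A$ is $\beta$-Hölder on $[0,1]^p$. Its values have at most $s$ nonzero entries per row and spectral norm at most $\bar\rho<1$, and the innovations are sub-Gaussian. The clock $\theta_1,\dots,\theta_n$ is unobserved and arbitrary: it may jump at every date and depend on the data. The loss is the squared Frobenius error averaged over rows and dates.

Put $\gamma=2\beta/(2\beta+p)$ and let $d\ge n$. Least squares attains the rate $s(\log d/n)^{\gamma}$. Under a growth condition on $s$, this is the minimax rate even for a known clock. A polynomial-time algorithm attains $s(\log^3d/n)^{\gamma/2}$ without an initial estimate. Every estimator that is a polynomial of degree $D$ has worst-case risk at least of order $D^{-9}n^{-\gamma/2}$. The last two bounds agree up to logarithms when $s$ is bounded, $d$ is polynomial in $n$ and $D$ is polylogarithmic. For such $s$ and $d$, with $p=1$ and $\beta>1$, the rate $n^{-\gamma}$ is attained in polynomial time, up to logarithms, if the curve $A$ is bi-Lipschitz and the clock is well spread.

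## 1. Introduction

Vector autoregressions (VAR) describe the feedback within a panel of time series, and in economic and financial data this feedback changes over time. Ding, Qiu and Chen [7] treated high dimension and time variation together. Their transition matrix at date $i$ is $A(i/n)$ for a smooth and sparse matrix-valued function $A$, in the tradition of locally stationary processes [6]. Their estimator combines kernel smoothing with the linear program of [12]. With two derivatives and $s$ nonzero entries in each row and column, its squared Frobenius error per row is of order $s(\log d/n)^{4/5}$, multiplied by certain matrix norms.

That model contains two separate assumptions. The first is that the transition matrices lie on a smooth curve. The second is that the system moves along the curve at a known, steady pace, so that neighboring dates have similar matrices. The second assumption is fragile: the data analysis in [7] is confined to the years between two financial crises in order to preserve smoothness. This paper determines what is lost when the second assumption is dropped. We observe $\mathbf x_0,\dots,\mathbf x_n\in\mathbb R^d$ with
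$$
\mathbf x_0=\mathbf e_0,\qquad \mathbf x_i=A_i\mathbf x_{i-1}+\mathbf e_i,\qquad A_i=A(\theta_i). \tag{1.1}
$$
Nothing is assumed about the unobserved *clock* $\theta_1,\dots,\theta_n\in[0,1]^p$.

Existing guarantees for sparse nonstationary autoregressions rest on a specific law of motion for the coefficients. Examples are slow variation [3, 7], well-spaced breaks [20], and a hidden Markov chain together with an initial value near the truth [17]. Low-dimensional coefficient paths have been used as a modeling and computational device in [4, 13]. Model (1.1) needs no law of motion. Our results, under the assumptions of Section 3.1, are as follows.

1. **In high dimension the clock has no statistical cost.** For $d\ge n$, least squares attains the known-clock minimax rate (Theorems 3.1 and 3.2; the lower bound restricts the growth of $s$). For $\beta=2$ and $p=1$ this is the rate $s(\log d/n)^{4/5}$ of [7], now averaged over dates. For fixed large $d$, uniformly consistent estimation is impossible.
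2. **Polynomial time suffices if $n$ is replaced by $\sqrt n$ in that rate.** A greedy algorithm achieves this, up to logarithms, for every map and every clock when $d\ge n$ (Theorem 3.3).
3. **The square root is unavoidable for low-degree polynomials.** For bounded $s$ and polynomial $d\ge n$, Theorem 3.4 matches the greedy rate up to logarithms.
4. **The gap closes for regular curves.** For such $s$ and $d$, a bi-Lipschitz curve with $\beta>1$ and a well-spread clock can be estimated in polynomial time at the statistical rate, up to logarithms (Theorem 3.5).

The reason for the first result is that one transition supplies $d$ equations, while its position on the clock has only $p$ unknowns.

The closest analogue is graphon estimation, where latent positions are also unknown. Our least-squares estimator follows the approach of Gao, Lu and Zhou [11] to that problem, and Luo and Gao [18] proved low-degree lower bounds for it. Computational gaps are also known for sparse clustering [9] and for mixtures of sparse regressions [1, 10]. In (1.1), however, each matrix is seen through a single matrix-vector product, and the covariance of the regressor depends on the whole past of the unknown clock. Our algorithm is a relaxed greedy method [2]. It builds its directions from single columns of the gradient, a device also used in approximation algorithms for sparse principal components [5]. Its refinement is in the spirit of principal curves [14]. Our low-degree bound starts from the cumulant method of Schramm and Wein [21].

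Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

We use the following notation. The Euclidean, Frobenius and spectral norms are $|\cdot|$, $|\cdot|_F$ and $\rho(\cdot)$. A matrix is *$k$-sparse* if each row has at most $k$ nonzero entries. The matrix $[B]_k$ keeps the $k$ entries of largest magnitude in each row of $B$. For a sequence $\mathbf M=(M_1,\dots,M_n)$ of $d\times d$ matrices, $|\mathbf M|^2=\sum_i|M_i|_F^2$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For $u\in\mathbb R^n$, $u\otimes B=(u_1B,\dots,u_nB)$. Throughout, $n,d\ge2$, $1\le s\le d$, $p\ge1$, and
$$
\ell=\log(nd),\qquad \gamma=\frac{2\beta}{2\beta+p},\qquad \operatorname{err}(\hat{\mathbf A})=\frac1{nd}\sum_{i=1}^n|\hat A_i-A_i|_F^2 .
$$
The positive constants $c,C$ may change from line to line. They depend only on the fixed constants in the assumptions.

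## 2. Method and algorithm

We take $s$, $\beta$ and $p$ as known. Define
$$
L(\mathbf M)=\sum_{i=1}^n|\mathbf x_i-M_i\mathbf x_{i-1}|^2,\qquad G_i=(\mathbf x_i-M_i\mathbf x_{i-1})\mathbf x_{i-1}^\top,\qquad X=1\vee\max_{i,j}|x_{ij}| .
$$
Thus $-2\mathbf G$ is the gradient of $L$ at $\mathbf M$.

Each estimator ends with a *trimming* map $\mathcal T$. It sets to zero the singular values of a matrix that exceed $2$, and then applies $[\cdot]_s$. On sequences it acts date by date. Since $|\mathcal TM|_F\le2\sqrt d$, a trimmed estimator has error at most $9$.

**Least squares.** Let $q$ be the dimension of the space of polynomials in $p$ variables of degree at most $\lceil\beta\rceil-1$. Fix $q$ nodes in $[0,1]^p$ at which interpolation by such polynomials is unique, and let $\Lambda$ be their Lebesgue constant. Let $\mathcal S_N$ be the set of sequences of the form
$$
M_i=\sum_{\nu=1}^qc_{i\nu}B_{k_i\nu},\qquad k_i\in\{1,\dots,N\},\qquad \sum_\nu|c_{i\nu}|\le\Lambda,
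$$
where every $B_{k\nu}$ is $s$-sparse and $\rho(B_{k\nu})\le1$. We define $\hat{\mathbf A}^{\rm LS}$ by minimizing $L$ over $\mathcal S_N$ and trimming. This requires a combinatorial search.

**The greedy step.** A *selector* is a $1$-sparse matrix of Frobenius norm one. An *atom* is a sequence $u\otimes B$ with $|u|=1$ and $B$ a selector. Separating the first, second, and later nonzero entries of each row splits a $k$-sparse matrix into at most $k$ selectors, which we call its *pieces*:
$$
B=\sum_{\nu}c_\nu B_\nu,\qquad \sum_\nu|c_\nu|\le\sqrt k\,|B|_F . \tag{2.1}
$$

A greedy run starts at a sequence $\mathbf M^0$. Each step uses a list $\mathcal U$ of unit vectors and a list $\mathcal B$ of selectors. Among all atoms with $u\in\mathcal U$ *or* $B\in\mathcal B$, it finds one that maximizes $g=\langle\mathbf G,u\otimes B\rangle$. It then updates
$$
\mathbf M\leftarrow\mathbf M^0+\lambda\,(\mathbf M-\mathbf M^0+gX^{-2}u\otimes B),
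$$
where $\lambda\in[0,1]$ minimizes $L$. The maximization is explicit. Given $u$, the best $B$ is proportional to $[\sum_iu_iG_i]_1$. Given $B$, the best $u$ is proportional to $(\langle G_i,B\rangle)_i$.

**Algorithm 1.** Run $T$ greedy steps from $\mathbf M^0=\mathbf 0$, recomputing the lists at each step:

- $\mathcal U$ consists of the nonzero vectors $(G_{i,jk})_{i\le n}$, $j,k\le d$, normalized;
- $\mathcal B$ consists of the pieces of $\mathcal TM_1,\dots,\mathcal TM_n$.

Return $\hat{\mathbf A}^{\rm G}=\mathcal T\mathbf M$.

Thus the product of one residual series with one lagged series replaces the kernel weights. Each step costs $O(nd^4+n^2sd)$ arithmetic operations and $n$ singular value decompositions.

**Algorithm 2** (refinement for $p=1$, $\beta>1$). Measure distances by $\|B\|=d^{-1/2}|B|_F$, and put
$$
h_0=\ell^{-1/((\beta\wedge2)-1)},\qquad h=n^{-1/(2\beta+1)} .
$$
Call $\hat A^{\rm G}_i$ *popular* if $\|\hat A_{i'}^{\rm G}-\hat A_i^{\rm G}\|\le h_0/\ell$ for at least $n^{1-\gamma/4}$ dates $i'$. Let the *anchors* $Z_1,\dots,Z_r$ be a maximal $h_0$-separated set of popular matrices. If $r<2$, return $\hat{\mathbf A}^{\rm G}$.

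Let $V_k$ point from $Z_k$ to its nearest other anchor, with $\|V_k\|=1$, and put $\tau_k(B)=d^{-1}\langle B-Z_k,V_k\rangle$. Let $\Pi$ be the orthogonal projection onto the span of the anchors, and $\Pi^\perp=I-\Pi$. Let $\mathcal B$ consist of the pieces of an orthonormal basis of this span. Put $s'=(r+3q)s$ and $J=\lceil10qr/h\rceil$.

Starting from $\bar{\mathbf A}=\hat{\mathbf A}^{\rm G}$, repeat the following round $\lceil\log n\rceil$ times.

1. Let $Z_{k_i}$ be the anchor nearest to $\bar A_i$, and put $t_i=\tau_{k_i}(\bar A_i)\in[-4,4]$. Group the dates by the value of $(k_i,\lfloor t_i/h\rfloor)$.
2. On each group, take an orthonormal basis of the span of the vectors $(t_i^\nu)_i$, $0\le\nu<q$, and extend it by zero. These vectors, at most $J$ in all, form $\mathcal U$.
3. Run $T'=\lceil Js'\ell^2\rceil$ greedy steps with these lists from
$$
\mathbf M^0=\Pi\bar{\mathbf A}+\sum_{u\in\mathcal U}u\otimes\Big[\sum_iu_i\Pi^\perp\bar A_i\Big]_{s'},
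$$
and replace $\bar{\mathbf A}$ by the trimmed result.

Return $\hat{\mathbf A}^{\rm R}=\bar{\mathbf A}$. This also takes polynomial time.

## 3. Asymptotic properties

### 3.1. VAR process with an unknown clock

We make three assumptions on model (1.1).

1. For every $\theta\in[0,1]^p$, $A(\theta)$ is $s$-sparse and $\rho(A(\theta))\le\bar\rho$, where $0<\bar\rho<1$.
2. Each entry of $A(\cdot)$ has partial derivatives up to order $\lceil\beta\rceil-1$ bounded by $C_0$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.
3. We have $\mathbf e_i=\Psi_i^{1/2}\boldsymbol\xi_i$, where the $\Psi_i$ are unknown deterministic matrices with $I\preceq\Psi_i\preceq C_1I$. The entries $\xi_{ij}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $C_1$.

The $\theta_i$ are arbitrary random variables on the same probability space. The choice $\theta_i=i/n$ gives the model of [7]. Other choices give breaks, seasonal coefficients and hidden Markov states. Taking $\theta_i$ to be an unknown function of past observations gives threshold and smooth-transition models. The clock may even depend on present and future innovations. It is not identifiable, and the target is the sequence $\mathbf A=(A_1,\dots,A_n)$.

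The spectral norm condition is the one used in [7]. Unlike [7], we require exact sparsity, but only in the rows. Our loss is averaged over dates, since an arbitrary clock may visit part of the curve only once.

### 3.2. Rate of convergence

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, and let $N=\lceil(n/\ell)^{1/(2\beta+p)}\rceil^p$. For every clock, with probability at least $1-C/(nd)$ and also in expectation,*
$$
\operatorname{err}(\hat{\mathbf A}^{\rm LS})\le C\Big\{s\Big(\frac\ell n\Big)^{\gamma}+\frac\ell d\Big\}.
$$

Both terms are necessary.

**Theorem 3.2.** *Let $\mathbf e_i\sim N(0,I)$, and let $d$ exceed a sufficiently large constant.*

*(a) Suppose that $s\le\sqrt d$ and $s^2(\log d/n)^\gamma\le1$. There is a deterministic clock, equal to $i/n$ when $p=1$, for which every estimator, even one that knows the clock, satisfies*
$$
\sup_A\mathbb E\operatorname{err}(\hat{\mathbf A})\ge c\,s(\log d/n)^\gamma .
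$$
*The supremum is over maps satisfying Assumptions 1 and 2.*

*(b) There is a map satisfying Assumptions 1 and 2 such that every estimator, even one that knows the map, has risk at least $c\log d/d$ for some deterministic clock.*

Suppose that $d$ is at least a fixed positive power of $n$ and that $s$ is as in (a). The minimax risk is then of exact order
$$
s\Big(\frac{\log d}{n}\Big)^{2\beta/(2\beta+p)}+\frac{\log d}{d}.
$$
The first term is the cost of the unknown map and the second is the cost of the unknown clock. The second is dominated by the first when $d\ge n$.

### 3.3. Rate of convergence in polynomial time

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold. Put $n_*=n\wedge d$, $m=\lceil(n_*/\ell^3)^{1/(4\beta+2p)}\rceil$ and $T=\lceil m^ps\sqrt{n_*\ell}\,\rceil$. For every clock, with probability at least $1-C/(nd)$ and also in expectation,*
$$
\operatorname{err}(\hat{\mathbf A}^{\rm G})\le Cs\Big(\frac{\ell^3}{n\wedge d}\Big)^{\gamma/2}.
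$$

The theorem requires no separation between states, minimum signal strength or minimum time between jumps. Its exponent is half that of Theorem 3.1. The next result shows that polynomial estimators suffer the same loss.

**Theorem 3.4.** *Let $\mathbf e_i\sim N(0,I)$, $d\ge8$ and $D\ge1$. If every entry of $\hat{\mathbf A}$ is a polynomial of degree at most $D$ in the observations, then*
$$
\sup_{A,\theta}\mathbb E\operatorname{err}(\hat{\mathbf A})\ge c\,D^{-9}n^{-\gamma/2}.
$$
*The supremum is over deterministic clocks and maps satisfying Assumptions 1 and 2. It may be restricted to matrices with at most one nonzero entry in each row and column.*

Take $\beta=2$, $p=1$, bounded $s$ and $n\le d\le n^{C}$. Up to logarithms, the minimax rate is $n^{-4/5}$, while Algorithm 1 and the lower bound for polylogarithmic degree both give $n^{-2/5}$.

Failure of low-degree polynomials is standard evidence of computational hardness [15, 21]. Theorem 3.4 is an unconditional statement about polynomials. It is not a lower bound for all polynomial-time algorithms, and Algorithm 1 is not itself a polynomial. We also do not claim that the factor $s$ in Theorem 3.3 is optimal when $s$ grows.

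The hard instances in Theorem 3.4 return many times to the same matrix. For a curve that keeps moving, and a clock that visits all of it, the gap closes.

**Theorem 3.5.** *Suppose that Assumptions 1–3 hold with $p=1$, $\beta>1$, $s\le C_2$ and $n\le d\le n^{C_2}$. Suppose that, for a constant $\kappa>0$,*
$$
d^{-1/2}|A(\theta)-A(\theta')|_F\ge\kappa|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in[0,1]. \tag{3.1}
$$
*Let $\mathcal E$ be the event that every subinterval of $[0,1]$ of length $h_0$ contains at least $\kappa nh_0$ of the $\theta_i$. With probability at least $\mathbb P(\mathcal E)-C/(nd)$,*
$$
\operatorname{err}(\hat{\mathbf A}^{\rm R})\le C\ell^{C}n^{-2\beta/(2\beta+1)} .
$$

The event $\mathcal E$ places no restriction on the order in which the states are visited.

### 3.4. Pattern recovery

Let $S=\{(i,j,k):A_{i,jk}\ne0\}$ and $\hat S=\{(i,j,k):|\hat A_{i,jk}|>u\}$. Pooling over dates, define the false positive and false negative rates by
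$$
\mathrm{FPR}=\frac{|\hat S\setminus S|}{|S^c|},\qquad \mathrm{FNR}=\frac{|S\setminus\hat S|}{|S|}.
$$
Following [7], we allow weak signals. Let $W(u)$ be the proportion of $S$ on which $|A_{i,jk}|\le u$.

**Corollary 3.6.** *If $2s\le d$ and $|S|\ge c_0snd$ for a constant $c_0>0$, then*
$$
\mathrm{FPR}\le\frac{\operatorname{err}(\hat{\mathbf A})}{c_0su^2},\qquad \mathrm{FNR}\le W(2u)+\frac{\operatorname{err}(\hat{\mathbf A})}{c_0su^2}.
$$
*In the setting of Theorem 3.3, take $\hat{\mathbf A}=\hat{\mathbf A}^{\rm G}$ and $u=(\ell^3/n_*)^{\gamma/8}$. If $u\to0$ and $W(2u)\to0$ in probability, then both rates tend to zero in probability.*

## 4. Proofs

We begin with four lemmas. Write $Q(\boldsymbol\Delta)=\sum_i|\Delta_i\mathbf x_{i-1}|^2$. Then
$$
L(\mathbf M+\boldsymbol\Delta)=L(\mathbf M)-2\langle\mathbf G,\boldsymbol\Delta\rangle+Q(\boldsymbol\Delta). \tag{4.1}
$$
If every $\Delta_i$ is $k$-sparse, the Cauchy–Schwarz inequality gives
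$$
Q(\boldsymbol\Delta)\le kX^2|\boldsymbol\Delta|^2. \tag{4.2}
$$

**Lemma 4.1.** *Let $N=m^p$ for an integer $m\ge1$. For every clock there is $\mathbf A^\circ\in\mathcal S_N$ with $|\mathbf A^\circ-\mathbf A|^2\le Csnd\,m^{-2\beta}$.*

*Proof.* Cut $[0,1]^p$ into $N$ equal cubes. On each cube, interpolate $A$ at the rescaled nodes, and let $A^\circ_i$ be the value of the interpolant at $\theta_i$. The Lagrange formula shows that $\mathbf A^\circ\in\mathcal S_N$. Interpolation reproduces Taylor polynomials, so each entry of $A_i^\circ-A_i$ is at most $Cm^{-\beta}$ in magnitude. This matrix is $(q+1)s$-sparse. ∎

Let $\Delta^c$ be obtained from $\Delta$ by replacing each singular value $\sigma$ by $\sigma\wedge1$. The map $\Delta\mapsto\Delta^c$ is the projection onto the spectral unit ball, so it is $1$-Lipschitz in Frobenius norm.

**Lemma 4.2.** *If $B$ is $s$-sparse and $\rho(B)\le1$, then $|\mathcal TM-B|_F^2\le132\,|(M-B)^c|_F^2$ for every matrix $M$.*

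*Proof.* Write $M-B=\Delta_0+\Delta_1$, where $\Delta_1$ collects the $k$ singular components larger than $1$. Then $|(M-B)^c|_F^2=|\Delta_0|_F^2+k$.

By Weyl's inequality, at most $k$ singular values of $M$ exceed $2$. Let $M'$ be $M$ with these removed. The matrix $M'-B-\Delta_0$ has rank at most $2k$ and spectral norm at most $4$. Hence
$$
|M'-B|_F^2\le(|\Delta_0|_F+4\sqrt{2k})^2\le33(|\Delta_0|_F^2+k).
$$
Finally, $[M']_s$ is a nearest $s$-sparse matrix to $M'$, so $|[M']_s-B|_F\le2|M'-B|_F$. ∎

Let $\mathcal M_T$ be the set of linear combinations of at most $T$ atoms with coefficients bounded by $5nd$.

**Lemma 4.3.** *Let $N$ and $T$ be deterministic and bounded by a fixed power of $nd$. Let $(\mathcal M,H)$ be either $(\mathcal S_N,(Nsd+n)\ell)$ or $(\mathcal M_T,T(n+d)\ell)$. With probability at least $1-C/(nd)$, the following hold simultaneously for all clocks and all $\mathbf M\in\mathcal M$:*

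*(i) $X^2\le C\ell$ and $L(\mathbf 0)\le Cnd$;*

*(ii) $|\mathcal T\mathbf M-\mathbf A|^2\le528\{L(\mathbf M)-L(\mathbf A)\}+CH$;*

*(iii) $L(\mathbf M)-L(\mathbf A)\le2Q(\mathbf M-\mathbf A)+CH$;*

*(iv) $Q(\mathbf M-\mathbf A)\le C|\mathbf M-\mathbf A|^2+CH$ whenever $\max_i\rho(M_i)\le\Lambda$.*

*Proof. Step 1: a fixed clock and a fixed sequence.* Let the clock and $\mathbf M$ be deterministic, and put $\boldsymbol\Delta=\mathbf M-\mathbf A$. Then
$$
L(\mathbf M)-L(\mathbf A)=Q(\boldsymbol\Delta)-2\sum_i\langle\mathbf e_i,\Delta_i\mathbf x_{i-1}\rangle .
$$
The vector $\mathbf e_i$ is sub-Gaussian and independent of the past. Successive conditioning gives, for every real $\lambda$,
$$
\mathbb E\exp\Big\{\lambda\sum_i\langle\mathbf e_i,\Delta_i\mathbf x_{i-1}\rangle-C\lambda^2Q(\boldsymbol\Delta)\Big\}\le1 .
$$
Take $\lambda=\pm1/(4C)$. With probability at least $1-2e^{-t}$,
$$
|L(\mathbf M)-L(\mathbf A)-Q(\boldsymbol\Delta)|\le\tfrac12Q(\boldsymbol\Delta)+Ct. \tag{4.3}
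$$

The Hanson–Wright inequality [19] implies that, for a deterministic matrix $\Gamma$, with probability at least $1-2e^{-t}$,
$$
\big||\Gamma\boldsymbol\xi|^2-|\Gamma|_F^2\big|\le\tfrac12|\Gamma|_F^2+C\rho(\Gamma)^2t .
$$
The stacked observation vector $\mathbf x$ is a linear image of the stacked $\boldsymbol\xi$ under a map of norm at most $\sqrt{C_1}/(1-\bar\rho)$. Also $I\preceq\operatorname{Cov}(\mathbf x_i)\preceq CI$. Therefore, with probability at least $1-4e^{-t}$,
$$
Q(\boldsymbol\Delta)\ge Q(\boldsymbol\Delta^c)\ge\tfrac12|\boldsymbol\Delta^c|^2-Ct,\qquad Q(\boldsymbol\Delta)\le C|\boldsymbol\Delta|^2+Ct\max_i\rho(\Delta_i)^2. \tag{4.4}
$$

*Step 2: uniformity.* All elements of $\mathcal M$ have norm at most $(nd)^a$, for a constant $a\ge1$. Put $\eta=(nd)^{-2a-1}$. Choosing the supports and labels, and rounding the real parameters, gives an $\eta$-net of $\mathcal M$ of size at most $e^{CH}$. By Assumption 2, there is a grid of at most $e^{C\ell}$ points in $[0,1]^p$ such that rounding any clock to the grid changes $\mathbf A$ by at most $\eta$.

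There are at most $e^{Cn\ell}\le e^{CH}$ grid clocks. Run all of them on the same innovations. By a union bound, (4.3) and (4.4) hold with $t=CH$ for all grid clocks and net points, with the stated probability. We may also assume that $|\mathbf e|^2\le Cnd$.

For every clock, (1.1) gives the pathwise bound $|\mathbf x|\le|\mathbf e|/(1-\bar\rho)$. If $\mathbf x'$ is generated by the rounded clock, it also gives $|\mathbf x-\mathbf x'|\le\eta|\mathbf x|/(1-\bar\rho)$. Thus rounding the clock and $\mathbf M$ changes each of $L(\mathbf M)$, $Q(\boldsymbol\Delta)$, $|\boldsymbol\Delta|^2$ and $|\boldsymbol\Delta^c|^2$ by at most $C(nd)^{2a+1}\eta=C$. It leaves $L(\mathbf A)=\sum_{i\ge1}|\mathbf e_i|^2$ unchanged.

This proves (iii), (iv), the bound on $L(\mathbf 0)$, and
$$
|\boldsymbol\Delta^c|^2\le4\{L(\mathbf M)-L(\mathbf A)\}+CH .
$$
Lemma 4.2 now gives (ii).

*Step 3: the largest coordinate.* We have $x_{ij}=\sum_{k=0}^i(A_i\cdots A_{i-k+1}\mathbf e_{i-k})_j$. For a grid clock, the $k$th term has sub-Gaussian norm at most $C\bar\rho^k$ and depends on only $k$ grid values. Take a union bound over $i,j,k$ and these values. With the stated probability, every such term is at most $C\bar\rho^k\sqrt{(k+1)\ell}$ in magnitude. Summing over $k$ and using the bound on $|\mathbf x-\mathbf x'|$ proves (i). ∎

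**Lemma 4.4.** *Consider a greedy run with iterates $\mathbf M^t$, gradients $-2\mathbf G^t$ and selected values $g_t$, and suppose that $|\mathbf M^0|\le4\sqrt{nd}$.*

*(a) $L(\mathbf M^{t+1})\le L(\mathbf M^t)-g_t^2/X^2$, and $\mathbf M^t-\mathbf M^0\in\mathcal M_t$.*

*(b) $L(\mathbf M^t)-L(\mathbf M^*)\le2\langle\mathbf G^t,\mathbf M^*-\mathbf M^0\rangle$ for every sequence $\mathbf M^*$.*

*(c) If $L(\mathbf M^t)\le L_*+Wg_t$ for all $t<T$, then $L(\mathbf M^T)\le L_*+W^2X^2/T$.*

*Proof.* The decrease in (a) follows from (4.1) and (4.2) with $\lambda=1$. It implies $g_t/X^2\le L(\mathbf M^0)^{1/2}/X\le5nd$, and later steps only shrink the coefficients.

By the choice of $\lambda$, the point $\mathbf M^t$ minimizes $L$ on the segment from $\mathbf M^0$ to $\mathbf M^t$. Hence $\langle\mathbf G^t,\mathbf M^t-\mathbf M^0\rangle\ge0$, and (b) follows from (4.1).

For (c), put $F_t=L(\mathbf M^t)-L_*$ and assume $F_T>0$. Then $F_{t+1}\le F_t-F_t^2/(WX)^2$, so $1/F_{t+1}\ge1/F_t+(WX)^{-2}$. Sum over $t$. ∎

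**Proof of Theorem 3.1.** Write $N=m^p$. Lemma 4.1 and Lemma 4.3(iii)–(iv) give
$$
L(\mathbf A^\circ)-L(\mathbf A)\le C\{snd\,m^{-2\beta}+(Nsd+n)\ell\}. \tag{4.5}
$$
The minimum of $L$ over $\mathcal S_N$ is at most $L(\mathbf A^\circ)$. By Lemma 4.3(ii), the error is at most $C(sm^{-2\beta}+Ns\ell/n+\ell/d)$. If $\ell\le n$, substitute the value of $m$. If $\ell>n$, the claim is trivial because the error is at most $9$. The same bound of $9$ gives the statement in expectation. ∎

**Proof of Theorem 3.2.** We use the following construction here and for Theorem 3.4. Cut $[0,1]^p$ into $N=m^p$ equal cubes. Let $0\le\varphi_k\le1$ be a rescaled smooth bump supported inside the $k$th cube and equal to one on its middle third. Let $2b\le d$, and let $B_1,\dots,B_N$ be $b\times b$ matrices with entries in $[-1,1]$.

Let $A(\theta)$ have the block $\epsilon\sum_k\varphi_k(\theta)B_k$ in rows $b+1,\dots,2b$ and columns $1,\dots,b$, and zeros elsewhere. Assumption 2 holds if $\epsilon\le cm^{-\beta}$. Let $w_i$ be the first $b$ coordinates of $\mathbf x_{i-1}$, and let $y_i$ be coordinates $b+1,\dots,2b$ of $\mathbf x_i$. Then
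$$
y_i=\epsilon\sum_k\varphi_k(\theta_i)B_kw_i+z_i, \tag{4.6}
$$
where all $w_i,z_i$ are independent $N(0,I_b)$ vectors. The other observed coordinates are independent noise.

We use Fano's inequality in the following form; see [8]. Suppose that a parameter is uniform on a finite set, that every ball of a given radius contains at most a proportion $\pi$ of the set, and that all Kullback–Leibler divergences are at most $I$. Then any estimator misses by more than that radius with probability at least $1-(I+\log2)/\log(1/\pi)$.

(a) Take $m=\lfloor(n/\log d)^{1/(2\beta+p)}\rfloor$ and $\epsilon^2=c_1(\log d/n)^\gamma$, with $c_1$ small. Then $n/N\ge\log d$. Choose a clock that puts at most $2n/N$ dates in each cube and at least $n/4$ dates in the middle thirds. For $p=1$ the clock $i/n$ does this. In general, spread the dates evenly over the centers.

Put $b'=\lfloor d/(2s)\rfloor$ and $b=sb'$. Let each $B_k$ be an $s\times s$ array of $b'\times b'$ permutation matrices, all independent and uniform. Assumption 1 holds because $\epsilon s\le\sqrt{c_1}\le\bar\rho$.

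Condition on all permutations but one. The divergences between its values are at most $2n\epsilon^2b'/N\le Cc_1b'\log d$. Two permutations in a Frobenius ball of squared radius $b'/4$ agree in at least $b'/2$ rows. The ball therefore contains a proportion at most
$$
2^{b'}\lfloor b'/2\rfloor!\,/\,b'!\le e^{-cb'\log d}
$$
of all permutations, since $b'\ge\sqrt d/4$. For small $c_1$, the expected squared error for this permutation is at least $b'/8$. Hence each date in a middle third has Bayes risk at least $\epsilon^2s^2b'/8\ge csd\epsilon^2$. This proves (a).

(b) Take $b=\lfloor d/2\rfloor$, $m=\lfloor d^{1/(4\beta+2p)}\rfloor$ and $\epsilon^2=c_1\log d/d$. Let $B_1,\dots,B_N$ be distinct cyclic shift matrices, and draw the $\theta_i$ independently and uniformly from the centers. Only $(w_i,y_i)$ carries information about $A_i$. The divergences equal $\epsilon^2b\le c_1\log d$, the squared distances equal $2\epsilon^2b$, and $\log N\ge c\log d$. Fano's inequality gives Bayes risk at least $c\epsilon^2d$ at each date. ∎

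**Proof of Theorem 3.3.** We may assume $\ell^3\le n_*$. Put $N=m^p$, take $\mathbf A^\circ$ from Lemma 4.1, and work on the events of Lemma 4.3 for $\mathcal S_N$ and $\mathcal M_T$. Consider one iterate $\mathbf M$, with gradient $-2\mathbf G$ and selected value $g$. Put
$$
\bar{\mathbf A}=\mathcal T\mathbf M,\qquad E=L(\mathbf M)-L(\mathbf A^\circ),\qquad \Xi=C\{snd\,m^{-2\beta}+T(n+d)\ell\}.
$$
If the constant in $\Xi$ is large enough, Lemma 4.3(ii) and (4.5) give
$$
|\bar{\mathbf A}-\mathbf A^\circ|^2\le1056\,(E+\Xi). \tag{4.7}
$$

*Step 1: the listed atoms control all atoms.* Let $u\otimes B$ be any atom, with $B$ supported on the positions $(j,k_j)$, $j\le d$. Let $V$ be the $n\times d$ matrix with columns $v_j=(G_{i,jk_j})_i$. Then $|\langle\mathbf G,u\otimes B\rangle|\le\rho(V)$.

Every nonzero $v_j$, once normalized, belongs to $\mathcal U$. Optimizing over selectors with the same positions gives $|V^\top v_j|\le g|v_j|$. Therefore
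$$
\rho(V)^4\le|V^\top V|_F^2=\sum_j|V^\top v_j|^2\le g^2\sum_j|v_j|^2\le g^2X^2L(\mathbf M)\le Cg^2nd\ell. \tag{4.8}
$$

*Step 2: decomposition of $\mathbf A^\circ$.* The $d^2$ vectors $(A^\circ_{i,jk})_{i\le n}$ span a subspace of $\mathbb R^n$ of dimension at most $qN$. Let $P_1,\dots,P_n$ be the columns of the orthogonal projection onto it. Then $\sum_i|P_i|^2\le qN$ and
$$
\mathbf A^\circ=\sum_iP_i\otimes A_i^\circ=\sum_iP_i\otimes\bar A_i+\sum_iP_i\otimes(A_i^\circ-\bar A_i).
$$
Split both sums into atoms by (2.1). The pieces of $\bar A_i$ belong to $\mathcal B$, so each atom of the first sum has inner product at most $g$ with $\mathbf G$. In the second sum the matrices are $(q+1)s$-sparse, and we apply (4.8). Since $|\bar{\mathbf A}|\le2\sqrt{nd}$, the Cauchy–Schwarz inequality yields
$$
\langle\mathbf G,\mathbf A^\circ\rangle\le Cg\sqrt{Nsnd}+C\big(Nsg\sqrt{nd\ell}\big)^{1/2}|\mathbf A^\circ-\bar{\mathbf A}| .
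$$
The weaker bound (4.8) thus multiplies only the current estimation error.

*Step 3: conclusion.* By Lemma 4.4(b), (4.7) and the inequality of arithmetic and geometric means,
$$
E\le\tfrac12(E+\Xi)+CNs\sqrt{nd\ell}\;g .
$$
Hence Lemma 4.4(c) applies with $L_*=L(\mathbf A^\circ)+\Xi$ and $W=CNs\sqrt{nd\ell}$. Combining it with (4.5) and Lemma 4.3(ii), we obtain
$$
\operatorname{err}(\hat{\mathbf A}^{\rm G})\le C\Big(sm^{-2\beta}+\frac{T\ell}{n_*}+\frac{N^2s^2\ell^2}{T}\Big)\le Cs\Big(m^{-2\beta}+\frac{m^p\ell^{3/2}}{\sqrt{n_*}}\Big).
$$
The choice of $m$ gives the claim. The bound in expectation follows because the error is at most $9$. ∎

**Proof of Theorem 3.4.** Use construction (4.6) with
$$
b=\lfloor d/2\rfloor,\qquad m=\lceil2n^{1/(4\beta+2p)}\rceil,\qquad K=\lfloor m^p/2\rfloor,\qquad \epsilon^2=c_1D^{-9}n^{-\gamma/2}.
$$
Let $B_1,\dots,B_K$ be independent uniform permutation matrices. Assign the matrices $\pm B_k$ to $2K$ cubes, and the zero matrix to any remaining cube. Draw each $\theta_i$ independently and uniformly from the $2K$ centers. Then
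$$
y_i=\mu_i+z_i,\qquad \mu_i=\epsilon f_iB_{k_i}w_i,
$$
with independent uniform signs $f_i$ and labels $k_i\in\{1,\dots,K\}$. For small $c_1$, Assumptions 1 and 2 hold and
$$
\omega:=8D^9\epsilon^2\le\tfrac12\min(1,K/\sqrt n). \tag{4.9}
$$

Put $U=f_1B_{k_1}$. We show that every matrix-valued polynomial $F(y,w)$ of degree at most $D$ satisfies
$$
\mathbb E|F-U|_F^2\ge b-2. \tag{4.10}
$$
This suffices. Condition on the remaining noise coordinates and use the symmetry between dates. The Bayes risk is then at least $\epsilon^2(b-2)/d\ge\epsilon^2/5$.

*Step 1: reduction to a power series.* This step is the bound of [21, Theorem 2.2], applied conditionally on $w$; we include the short argument. For $t=(t_1,\dots,t_n)\in(\mathbb R^b)^n$, define the formal power series
$$
\mathcal K(t)=\frac{\mathbb E[Ue^{\langle t,\mu\rangle}\mid w]}{\mathbb E[e^{\langle t,\mu\rangle}\mid w]}=\sum_\alpha\kappa_\alpha(w)t^\alpha .
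$$
Put $\Phi=\sum_{|\alpha|\le D}\kappa_\alpha(w)\mathrm{He}_\alpha(z)$, where $\mathrm{He}_\alpha$ are the probabilists' Hermite polynomials. With $Y_t=e^{\langle t,y\rangle-|t|^2/2}$, we have
$$
\mathbb E[Y_t\mathrm{He}_\alpha(z)\mid w]=t^\alpha\,\mathbb E[e^{\langle t,\mu\rangle}\mid w],\qquad \mathbb E[Y_tU\mid w]=\mathbb E[Ue^{\langle t,\mu\rangle}\mid w].
$$
So $\mathbb E[Y_t\Phi\mid w]$ and $\mathbb E[Y_tU\mid w]$ agree up to degree $D$ in $t$. The coefficients of $Y_t$ up to that degree span the polynomials in $y$ of degree at most $D$. Hence $\mathbb E\langle F,U\rangle=\mathbb E\langle F,\Phi\rangle$, and
$$
\mathbb E|F-U|_F^2\ge b-\mathbb E|\Phi|_F^2 .
$$

For a polynomial $R(t,w)$, put $\|R\|_2^2=\mathbb E|R(\zeta,w)|_F^2$, where $\zeta$ is an independent standard complex Gaussian vector. The monomials $\zeta^\alpha$ are orthogonal with squared norm $\alpha!$, as are the $\mathrm{He}_\alpha(z)$. For $\mathbf a=(a_1,\dots,a_n)$, let $\mathcal K_{\mathbf a}$ be the part of $\mathcal K$ of degree $a_i$ in $t_i$ for each $i$. Then
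$$
\mathbb E|\Phi|_F^2=\sum_{a_1+\dots+a_n\le D}\|\mathcal K_{\mathbf a}\|_2^2. \tag{4.11}
$$

*Step 2: moments over one permutation.* Multiply the numerator and denominator of $\mathcal K$ by $e^{-\epsilon^2|t|^2/2}$, and call the results $\mathcal N$ and $\mathcal Z$. Expand
$$
e^{\epsilon f\langle t_i,Bw_i\rangle-\epsilon^2|t_i|^2/2}=\sum_{a\ge0}(\epsilon f)^a\psi_{i,a}(B),\qquad \psi_{i,a}(B)=\sum_{|\alpha|=a}\frac{t_i^\alpha\,\mathrm{He}_\alpha(Bw_i)}{\alpha!}.
$$
For permutation matrices $B,B'$, the inner product of $\psi_{i,a}(B)$ and $\psi_{i,a}(B')$ is the number of multi-indices of size $a$ fixed by $B'B^\top$.

Let $I$ be a set of dates with degrees $a_i\ge1$ of total $a$, and let $B$ be uniform. By independence across dates, $\|\mathbb E_B\prod_{i\in I}\psi_{i,a_i}(B)\|_2^2$ is the mean number of tuples of multi-indices fixed by a uniform permutation. By Burnside's lemma, this is the number of orbits of such tuples. That is at most the number of orbits on $\{1,\dots,b\}^a$, which is at most $a!$.

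An extra matrix factor $B$ multiplies the count by $\langle B,B'\rangle$, the number of fixed points, and so replaces $a$ by $a+1$. Since $(a+1)!\le(2a)^a$,
$$
\Big\|\mathbb E_B\prod_{i\in I}\psi_{i,a_i}(B)\Big\|_2^2\le(2a)^a,\qquad \Big\|\mathbb E_B\Big[B\prod_{i\in I}\psi_{i,a_i}(B)\Big]\Big\|_2^2\le(2a)^a. \tag{4.12}
$$

We also need products of these moments. A polynomial of degree at most $k$ in Gaussian variables satisfies $\|R\|_r\le(r-1)^{k/2}\|R\|_2$ for $r\ge2$ [16, Chapter 5]. By Minkowski's inequality this extends to complex matrix values. Consider moments as in (4.12), at most one of them matrix-valued, with totals $a^{(j)}$ summing to $a$. The $j$th has degree at most $2a^{(j)}$ in $(\zeta,w)$. Hölder's inequality with exponents $2a/a^{(j)}$ bounds the norm of their product by
$$
\prod_j(2a)^{a^{(j)}}(2a)^{a^{(j)}/2}=(2a)^{3a/2}. \tag{4.13}
$$

*Step 3: cancellation of disconnected terms.* We use the standard argument of cluster expansions. A *cluster* is a nonempty set $I$ of dates together with even degrees $a_i\ge2$, $i\in I$. Its weight is
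$$
K^{1-|I|}\,\epsilon^{\sum_{i\in I}a_i}\operatorname{cum}_B\big(\psi_{i,a_i}(B):i\in I\big),
$$
where $\operatorname{cum}_B$ is the joint cumulant over a uniform permutation. A *rooted cluster* is defined in the same way, except that $1\in I$, $a_1$ is odd, and $\psi_{1,a_1}(B)$ is replaced by $B\psi_{1,a_1}(B)$.

Averaging over the signs imposes exactly these parities in $\mathcal Z$ and $\mathcal N$. Given the labels, a joint cumulant over the dates in $I$ vanishes unless their labels coincide. This event has probability $K^{1-|I|}$, and such events are independent for disjoint sets. By the moment–cumulant formula, $\mathcal Z$ is therefore the sum, over families of clusters with disjoint date sets, of the product of their weights. Likewise, $\mathcal N$ is the sum over disjoint families with exactly one rooted cluster.

Treat the weights as commuting indeterminates in
$$
\mathcal K=\mathcal N\sum_{j\ge0}(1-\mathcal Z)^j. \tag{4.14}
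$$
Suppose that the clusters in a monomial split into two nonempty collections with no date in common, the first containing the root. Set all other indeterminates to zero. Then $\mathcal N=\mathcal N_1\mathcal Z_2$ and $\mathcal Z=\mathcal Z_1\mathcal Z_2$, where the subscripts refer to the two collections. The ratio does not involve the second collection, so the monomial has coefficient zero.

Thus only connected monomials contribute. If such a monomial covers $v$ dates, then $\sum(|I|-1)\ge v-1$. Its total power of $K$ is therefore at most $K^{1-v}$.

*Step 4: summation.* The term $\mathcal K_{\mathbf a}$ vanishes unless $a_1$ is odd and all other $a_i$ are even. Let $a=\sum_ia_i\le D$, and let $v$ be the number of nonzero $a_i$. The terms of (4.14) that contribute to $\mathcal K_{\mathbf a}$ are counted as follows.

- There are at most $a^a$ ordered decompositions of $\mathbf a$ into nonzero vectors.
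- There are at most $a^a$ ways to partition the supports of these vectors into clusters.
- Expanding the cumulants into moments gives coefficients of total absolute value at most $a^a$. Indeed, for a cumulant of order $k$ this total is at most the number of ordered set partitions, which is at most $k^k$.

By Step 3 and (4.13),
$$
\|\mathcal K_{\mathbf a}\|_2^2\le K^{2-2v}\epsilon^{2a}a^{6a}(2a)^{3a}\le K^{2-2v}\omega^a .
$$
Insert this in (4.11) and use (4.9):
$$
\mathbb E|\Phi|_F^2\le\Big(\sum_{a\text{ odd}}\omega^a\Big)\Big(1+K^{-2}\sum_{a\ge2\text{ even}}\omega^a\Big)^{n-1}\le2\omega\,e^{2n\omega^2/K^2}\le2 .
$$
This proves (4.10). ∎

**Proof of Theorem 3.5.** We may assume that $n$ is large. Work on $\mathcal E$, on the event of Theorem 3.3, and on the event of Lemma 4.3 for $\mathcal M_{T''}$, where $T''=\lceil\ell^{C_3}/h\rceil$ and $C_3$ is a large constant.

The $j$th derivative of $A$ is a limit of finite differences, so it is $(j+1)s$-sparse. Since $s$ is bounded, $A$ is a $\beta$-Hölder curve in the norm $\|\cdot\|$, with bounded constant. By (3.1), $\|\dot A\|\ge\kappa$. By the choice of $h_0$, $\dot A$ varies by at most $C/\ell$ on intervals of length $Ch_0$.

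*Step 1: the anchors.* Call a date *good* if $\|\hat A_i^{\rm G}-A_i\|\le h_0/(4\ell)$. By Theorem 3.3, at most $C\ell^Cn^{1-\gamma/2}=o(n^{1-\gamma/4})$ dates are not good. Every popular matrix is therefore within $h_0/\ell$ of the estimate at a good date. In particular, $\|Z_k-A(\vartheta_k)\|\le2h_0/\ell$ for some $\vartheta_k\in[0,1]$.

Conversely, cut an interval of length $h_0$ into at most $C\ell$ parts, on each of which $A$ varies by at most $h_0/(2\ell)$. On $\mathcal E$, one part contains at least $cnh_0/\ell$ good dates, and their estimates are popular. Hence every point of the curve is within $Ch_0$ of an anchor.

Separation gives $|\vartheta_k-\vartheta_{k'}|\ge ch_0$ for $k\ne k'$, so $r\le C/h_0$. By (3.1) and the covering property, $r\ge2$ and the anchor $Z_{k'}$ nearest to $Z_k$ satisfies $|\vartheta_k-\vartheta_{k'}|\le Ch_0$. Taylor's formula gives
$$
Z_{k'}-Z_k=(\vartheta_{k'}-\vartheta_k)\dot A(\vartheta_k)+O(h_0/\ell).
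$$
Thus $V_k$ is within $C/\ell$ of a unit tangent at $\vartheta_k$.

*Step 2: local coordinates.* Let $I_k=\{\theta\in[0,1]:|\theta-\vartheta_k|\le C_4h_0\}$. By (3.1), we can choose $C_4$ so that $\theta\in I_k$ whenever $Z_k$ is the anchor nearest to some $B$ with $\|B-A(\theta)\|\le h_0$. In particular, the $I_k$ cover $[0,1]$.

On $I_k$, the function $\phi_k=\tau_k\circ A$ has $|\phi_k'|\ge\kappa/2$. We can therefore define $R_k$ on $\phi_k(I_k)$ by
$$
A(\theta)=Z_k+\phi_k(\theta)V_k+R_k(\phi_k(\theta)).
$$
The values of $R_k$ are $3s$-sparse. The inverse function theorem and the chain rule show that $R_k$ has bounded $\beta$-Hölder norm. By Step 1, $\|\dot R_k\|\le C/\ell$ and $\|R_k\|\le Ch_0/\ell$.

Define $R_k^\circ$ on the cells $[jh,(j+1)h)$ as follows. If the cell meets $\phi_k(I_k)$, use the interpolating polynomial of $R_k$ on the nearest cell contained in $\phi_k(I_k)$. Such a cell exists because $h=o(h_0)$. Otherwise, use the value of $R_k$ at the nearest endpoint of $\phi_k(I_k)$.

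On each cell, $R_k^\circ$ is a polynomial of degree less than $q$, its values share a $3qs$-sparse support, and its derivative has norm at most $C/\ell$. Consequently, for all real $t'$ and all $t\in\phi_k(I_k)$,
$$
\|R_k^\circ(t')\|\le Ch_0/\ell,\qquad \|R_k^\circ(t')-R_k(t)\|\le C(h^\beta+|t'-t|/\ell). \tag{4.15}
$$

*Step 3: a comparison sequence.* Consider a round with input $\bar{\mathbf A}$, and put $\delta_i=\|\bar A_i-A_i\|$. If $\delta_i\le h_0$, let $k=k_i$. Otherwise let $k$ be any index with $\theta_i\in I_k$. Define
$$
M_i^*=Z_k+\phi_k(\theta_i)V_k+R^\circ_{k_i}(t_i).
$$
Then $M_i^*-A_i=R^\circ_{k_i}(t_i)-R_k(\phi_k(\theta_i))$, which is $Cs$-sparse. If $\delta_i\le h_0$, then $|t_i-\phi_k(\theta_i)|\le\delta_i$ and the second bound in (4.15) applies. If $\delta_i>h_0$, both terms have norm at most $Ch_0/\ell\le C\delta_i/\ell$. Therefore
$$
|\mathbf M^*-\mathbf A|^2\le C\big(ndh^{2\beta}+\ell^{-2}|\bar{\mathbf A}-\mathbf A|^2\big). \tag{4.16}
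$$

On each group, $\Pi^\perp M_i^*=\Pi^\perp R^\circ_{k_i}(t_i)$ is a polynomial in $t_i$ of degree less than $q$. Hence
$$
\mathbf M^*=\Pi\mathbf M^*+\sum_{u\in\mathcal U}u\otimes\sum_iu_i\Pi^\perp M_i^* .
$$
Every matrix in the span of the anchors is $rs$-sparse, so the inner sums are $s'$-sparse. Applying $[\cdot]_{s'}$ at most doubles the distance to an $s'$-sparse matrix. By (2.1), $\mathbf M^*-\mathbf M^0$ is thus a combination of listed atoms whose absolute coefficients sum to at most $C\sqrt{Js'}\,|\mathbf M^*-\bar{\mathbf A}|$.

*Step 4: contraction.* We have $|\mathbf M^0|\le2|\bar{\mathbf A}|\le4\sqrt{nd}$. Lemma 4.4 and the choice of $T'$ give
$$
L(\mathbf M^{T'})\le L(\mathbf M^*)+C\ell^{-1}|\mathbf M^*-\bar{\mathbf A}|^2 .
$$
Since $r\le C/h_0$, both $\mathbf M^*$ and $\mathbf M^{T'}$ belong to $\mathcal M_{T''}$ if $C_3$ is large enough. Apply Lemma 4.3(ii) to $\mathbf M^{T'}$. Apply Lemma 4.3(iii), (4.2) and (4.16) to $\mathbf M^*$. Using $n\le d$, we obtain
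$$
|\mathcal T\mathbf M^{T'}-\mathbf A|^2\le C\ell^{-1}|\bar{\mathbf A}-\mathbf A|^2+C\ell^C(ndh^{2\beta}+d/h).
$$
For large $n$, each round therefore multiplies the error by at most $1/3$ and adds at most $C\ell^Cn^{-\gamma}$. After $\lceil\log n\rceil$ rounds, the initial error contributes at most $9/n$. ∎

**Proof of Corollary 3.6.** Each false positive, and each false negative with $|A_{i,jk}|>2u$, contributes at least $u^2$ to $|\hat{\mathbf A}-\mathbf A|^2$. There are thus at most $nd\operatorname{err}(\hat{\mathbf A})/u^2$ of them. Divide by $|S|\ge c_0snd$, and note that $|S^c|\ge|S|$. For the last claim, Theorem 3.3 gives $\mathbb E\operatorname{err}(\hat{\mathbf A}^{\rm G})/(su^2)\le Cu^2$. ∎
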